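# Nonparametric estimation of the threshold-response function with logarithmically many assays per case

Claude

*Autonomous unpublished manuscript*

## Abstract

Immune biomarkers are expensive to measure, so vaccine trials assay the disease cases and only some of the other participants. We ask how many of the latter must be assayed to estimate the covariate-adjusted threshold-response function of van der Laan, Zhang and Gilbert (2023) when no model links the covariate strata. Let $\delta$ be the overlap at the highest threshold, and let $\varepsilon$ be the tolerated loss of precision relative to assaying everyone. For a rare outcome with few cases per stratum, we find the minimax number of assays per case, with exact constants as $\varepsilon\to0$. If assays can be chosen sequentially, it is $1/\varepsilon$ for one threshold and $\{1+\frac12\log(1/\delta)\}/\varepsilon$ for the whole function. If they are chosen from covariates and outcomes alone, as in case-cohort and matched case-control sampling, it is $1/(\varepsilon\delta)$, even for one threshold. The logarithmic bound is attained by assaying each case's stratum until a fixed number of biomarker values exceed that of the case. The resulting estimator needs no nuisance regressions, is exactly design-unbiased for the full-cohort estimator, and admits simultaneous confidence bands.

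## 1. Introduction and previous work

In a vaccine efficacy trial, blood is stored from thousands of participants, few of whom acquire the disease. To relate an antibody titer $A$ to the outcome $Y$, investigators assay the cases and a sample of the non-cases. A useful summary is the threshold-response function. Donovan, Hudgens and Gilbert (2019) studied its unadjusted form. Van der Laan, Zhang and Gilbert (2023), henceforth VZG, studied the version $v\mapsto E\{E[Y\mid A\ge v,W]\}$, adjusted for covariates $W$. They interpreted it as the risk under a stochastic intervention and constructed efficient estimators, including one for two-phase samples. They take the sampling design as given and require accurate estimates of $P(A\ge v\mid W)$.

We ask whom one should assay, and how many assays are needed, when that requirement cannot be met. This happens when the number of assays per covariate stratum is modest and one is unwilling to model across strata. The question is most pressing at high thresholds, which are the candidates for protection and which few participants reach.

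Work on optimal two-phase design mostly chooses the sample from phase-one information (Gilbert, Yu and Rotnitzky, 2014; Tao, Zeng and Lin, 2020; Zhang, Mao and Wang, 2026). In related experimental settings, Armstrong (2022) showed that sequential designs cannot improve the optimized efficiency bound at a fixed distribution. Zeng et al. (2024) obtained minimax rates for causal effects with many strata, with the treatment observed for everyone. For a common odds ratio near the null, $r$ matched controls per case have relative efficiency $r/(r+1)$ (Ury, 1975).

The ingredients of our design are classical. Inverse sampling goes back to Haldane (1945). Controls have been sampled until an exposure quota is met (Borgan, Goldstein and Langholz, 1995; Langholz and Goldstein, 2001) or until a matched set is discordant (Keogh, 2008). These are the closest designs we know, and they were developed for relative-risk and odds-ratio models. Stopping after $r$ exceedances of an observed value, at logarithmic expected cost, is the rule of Besag and Clifford (1991) for Monte Carlo tests. Lower bounds for adaptive sampling from many heterogeneous sources appear in Lee and Valiant (2021), and a recent preprint studies the benefit of adaptive follow-up in label verification (arXiv:2612.45685).

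Our contributions are: (1) lower bounds, valid for all sequential designs and all estimators, showing that the whole function costs a logarithmic factor more than one threshold; (2) a proof that every prespecified design, individual matching included, has a cost proportional to $1/\delta$ rather than to its logarithm; (3) designs that attain these bounds, constants included, as $\varepsilon\to0$; (4) finite-sample guarantees and simultaneous confidence bands.

Section 2 sets up the problem and Section 3 states the lower bounds. Section 4 presents the method and its properties, and Section 5 compares the costs numerically. Proofs are in the Web Appendices.

## 2. Notation, data structure, and sampling designs

The cohort consists of $n$ iid copies $O_i$ of $O=(W,A,Y)\sim P$. Here $W\in\{1,\dots,S\}$ is the stratum, $A$ has a continuous distribution given $W$, and $Y$ is binary. A participant with $Y=1$ is a *case*. Outcomes are fully observed, as in the dengue analysis of VZG. Write
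$$Q(a,w)=E[Y\mid A=a,W=w],\quad g_v(w)=P(A\ge v\mid W=w),\quad Q_v(w)=E[Y\mid A\ge v,W=w].$$
The estimand is $\Psi_v=E\,Q_v(W)$, for $v$ up to a highest threshold $\bar v$. We assume:

- **(A1)** $g_{\bar v}(w)\ge\delta$ for all $w$, where $\delta\in(0,1)$.
- **(A2)** $Q(a,w)\le p$ for all $a,w$.

Assumption A1 is the overlap condition of VZG. Assumption A2 names a bound on the risk. The expected number of cases is then at most $np$, and we measure costs in this unit.

All pairs $(W_i,Y_i)$ are observed, and all cases are assayed free of charge. A *sequential design* selects non-cases for assay one at a time and decides when to stop, using any randomized rule based on what has been observed. Its cost $N$ is the number of non-cases assayed. A design is *prespecified* if the selected set depends only on $(W_i,Y_i)_{i\le n}$ and random numbers. This covers the designs in VZG, and also frequency, risk and individual matching.

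Let $M_w$ be the size of stratum $w$, and let $M_{w,v}$ count its members with $A\ge v$. Had everyone been assayed, we could compute
$$\widetilde\Psi_v=\frac1n\sum_{i:\,A_i\ge v}Y_i\,\frac{M_{W_i}}{M_{W_i,v}}.$$
The regression, weighting and doubly robust estimators all reduce to $\widetilde\Psi_v$ when their nuisance fits are saturated (Zeng et al., 2024, Proposition 1).

## 3. Minimal number of assays and inefficiency of prespecified designs

For asymptotic statements, $p$ and $S$ vary with $n$, while $\delta$ is fixed.

- **(B1)** $W$ is uniform on $\{1,\dots,S\}$.
- **(B2)** $np\to\infty$ and $n/(S\log n)\to\infty$.
- **(B3)** $np/S\to\lambda\in[0,\infty)$.

Condition B1 makes the strata comparable in size. Condition B2 provides many cases and ensures that each stratum has members above $\bar v$. Condition B3 bounds the expected number of cases per stratum, as in the sparse-data asymptotics of Breslow (1981). The value $\lambda=0$ is the usual idealization of individual matching, in which almost every case has its own stratum. Together, B2 and B3 imply $p\to0$.

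Put $L=\log(1/\delta)$ and $\bar v=L$. Let $\mathcal M_n$ consist of the distributions satisfying A2, B1 and
$$g_v(w)\ge e^{-v}\qquad\text{for all } w \text{ and } 0\le v\le L.$$
Any continuous lower envelope decreasing strictly from $1$ to $\delta$ takes this form after a monotone transformation of $A$.

A *procedure* is a sequence of designs and estimators $\widehat\Psi_v$. Its *budget* is $\limsup_n\sup_{P\in\mathcal M_n}E_P N/(np)$. It has *excess at most $\varepsilon$ at $v$* if
$$\limsup_n\ \sup_{P\in\mathcal M_n}\frac np\,E_P(\widehat\Psi_v-\Psi_v)^2\le e^v+\varepsilon(e^v-1).\tag{1}$$
The term $e^v$ is the normalized full-cohort efficiency bound at $Q\equiv p$ and $g_v\equiv e^{-v}$. The second term is calibrated to the problem without covariates. There, by the delta method, a random sample of $np/\varepsilon$ non-cases adds this much asymptotic variance, at all thresholds at once.

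We compare three quantities:

- $b_{\rm one}$, the infimal budget of sequential procedures satisfying (1) at $v=L$;
- $b_{\rm all}$, the infimal budget of sequential procedures satisfying (1) at every $v\in[0,L]$;
- $b_{\rm pre}$, the infimal budget of prespecified procedures satisfying (1) at $v=L$.

**Theorem 1.** *Suppose B1–B3 hold, and let $\varepsilon>0$.*

*(a) If $\lambda=0$, then for every $\delta\in(0,1)$,*
$$b_{\rm one}\ge\frac1\varepsilon,\qquad b_{\rm all}\ge\frac{1+\frac12\log(1/\delta)}{\varepsilon},\qquad b_{\rm pre}\ge\frac1{\varepsilon\delta}.$$
*These bounds hold even if $Q(a,w)$ is known to be nonincreasing in $a$.*

*(b) If $\lambda>0$, then as $\delta\to0$ with $\varepsilon$ and $\lambda$ fixed,*
$$b_{\rm one}\ge\frac{1-o(1)}\varepsilon,\qquad b_{\rm all}\ge\{1-o(1)\}\frac{\log(1/\delta)}{2\varepsilon},\qquad b_{\rm pre}\ge\delta^{-1+o(1)}.$$

The logarithm is not a multiplicity correction, since (1) is imposed separately at each threshold. Informally, a case whose biomarker is exceeded by a fraction $u$ of its stratum receives weights as large as $1/u$. Learning such a weight takes about $1/u$ assays in that stratum, and $\int_\delta^1du/u=\log(1/\delta)$. A prespecified design must prepare for $u=\delta$ before seeing the case's biomarker. The theorem shows that pooling information across strata cannot avoid these costs.

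## 4. Methodology

### 4.1 A sequential design and estimator

Fix an integer $r\ge1$. The *exceedance design* treats each case $i$ as follows.

1. List the other members of its stratum in uniformly random order, independently of all other lists. Append $i$ as the last entry.
2. Read down the list, assaying anyone not yet assayed. If $A_i<\bar v$, stop once $r$ entries have biomarker at least $A_i$. If $A_i\ge\bar v$, stop once $2r$ entries have biomarker at least $\bar v$. Stop also if the list ends.
3. Let $T_i$ be the number of entries read, and let $R_{i,v}$ be the number of these with biomarker at least $v$.

For $v\le\bar v$, put $Z_{i,v}=T_i/R_{i,v}$ if $i$ is a case with $A_i\ge v$, and $Z_{i,v}=0$ otherwise. The estimator is
$$\widehat\Psi_v=\frac1n\sum_{i=1}^nZ_{i,v}.$$
This is inverse-probability weighting, with each propensity estimated by a raw proportion in the case's own list. Neither $p$ nor $\delta$ is used. The stopping rule removes the bias that the reciprocal of a proportion would ordinarily have.

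**Lemma 1.** *Let $i$ be a case with $A_i\ge v$, where $v\le\bar v$. Write $M=M_{W_i}$ and $m=M_{W_i,v}$. Conditionally on the cohort and on $R_{i,v}$, the ratio $T_i/R_{i,v}$ has mean $M/m$ and variance*
$$\frac{M(M-m)}{m(m+1)}\left(\frac1{R_{i,v}}-\frac1m\right).$$

**Remark 1.** Assays need not be run singly. Reading each list in batches of sizes $1,2,4,\dots$ and ignoring the overshoot at most doubles the number of entries read. It takes $\lceil\log_2(T_i+1)\rceil$ rounds.

### 4.2 Finite-sample properties and optimality

Define
$$\varepsilon_r=r\sum_{k\ge r}k^{-2}-1.$$
Comparing the sum with $\int_{r-1/2}^\infty x^{-2}dx$ gives $\varepsilon_r\le1/(2r-1)$. The next theorem does not require B1–B3.

**Theorem 2.** *Suppose A1 and A2 hold. For all $n$, $S$ and $v\le\bar v$:*

*(i) $E[\widehat\Psi_v\mid O_1,\dots,O_n]=\widetilde\Psi_v$.*

*(ii) The variance added by the design satisfies*
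$$nE(\widehat\Psi_v-\widetilde\Psi_v)^2\le\min\left\{\frac1r\,E\!\left[Q_v(W)\frac{1-g_v(W)}{g_v(W)}\right],\ \ \varepsilon_r\,p\,E\!\left[\frac{1-g_v(W)}{g_v(W)}\right]\right\}.$$

*(iii) $EN\le np\,r\{2+\log(1/\delta)\}$. If $Q(a,w)$ is nonincreasing in $a$, then $np$ can be replaced by the expected number of cases.*

The full-cohort efficiency bound of VZG is at least $(1-p)E[Q_v/g_v]$. By (ii), the design adds at most a fraction $1/\{r(1-p)\}$ of it. For rare outcomes, this extends Ury's $r/(r+1)$ rule to a nonparametric estimand, at every threshold and whatever the overlap.

**Theorem 3.** *Suppose B1–B3 hold. Then*
$$b_{\rm one}\le\lceil1/\varepsilon\rceil,\qquad b_{\rm all}\le\{1+\tfrac12\log(1/\delta)\}(1/\varepsilon+3),$$
*and $\limsup_{\varepsilon\to0}\varepsilon b_{\rm pre}\le1/\delta$. Consequently, if $\lambda=0$, then for every $\delta$,*
$$\lim_{\varepsilon\to0}\varepsilon b_{\rm one}=1,\qquad\lim_{\varepsilon\to0}\varepsilon b_{\rm all}=1+\tfrac12\log(1/\delta),\qquad\lim_{\varepsilon\to0}\varepsilon b_{\rm pre}=1/\delta.$$

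At one threshold, then, sequential assays make unrestricted adjustment as cheap as random sampling is without covariates.

### 4.3 Simultaneous confidence bands

Let $V$ be a fixed finite set of thresholds not exceeding $\bar v$, and put $\widehat\Sigma_{u,v}=n^{-2}\sum_iZ_{i,u}Z_{i,v}$. Let $\hat z$ be the $1-\alpha$ quantile of the largest absolute coordinate of a centered Gaussian vector whose covariance is the correlation matrix of $\widehat\Sigma$.

**Theorem 4.** *Fix $r$. Consider any sequence of distributions satisfying A1, A2 and B1–B3, with $\liminf_n\min_{v\in V}\Psi_v/p>0$. Then*
$$P\big(|\widehat\Psi_v-\Psi_v|\le\hat z\,\widehat\Sigma_{v,v}^{1/2}\ \text{ for all }v\in V\big)\to1-\alpha.$$

The theorem needs no Donsker condition and no convergence rate for a nuisance estimator.

## 5. Numerical comparison

Table 1 evaluates Theorems 1(a) and 2(iii) at $\varepsilon=\varepsilon_r$. The entries come from the formulas and are not simulation results.

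**Table 1.** Non-case assays per case when $\lambda=0$.

| $\delta$ | $r$ | $\varepsilon_r$ | Exceedance design, at most | Lower bound on $b_{\rm all}$ | Lower bound on $b_{\rm pre}$ |
|---|---|---|---|---|---|
| 0.05 | 1 | 0.645 | 5.0 | 3.9 | 31 |
| 0.05 | 2 | 0.290 | 10.0 | 8.6 | 69 |
| 0.05 | 3 | 0.185 | 15.0 | 13.5 | 108 |
| 0.01 | 1 | 0.645 | 6.6 | 5.1 | 155 |
| 0.01 | 2 | 0.290 | 13.2 | 11.4 | 345 |
| 0.01 | 3 | 0.185 | 19.8 | 17.9 | 541 |

For every $\delta$, the design is within a factor $2r\varepsilon_r$ of the sequential optimum. This factor is $1.29$ for $r=1$ and $1.11$ for $r=3$.

## 6. Conclusions

When strata cannot be linked by a model, the cost of estimating the threshold-response function depends strongly on whether assay results may guide further assays. Allowing this reduces the dependence on overlap from $1/\delta$ to $\log(1/\delta)$, and no design reduces it further.

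The lower bounds concern sparse strata. They do not apply when there are few strata, when $g_v$ follows a trusted model, or when a cheap surrogate for the biomarker is available. We have not determined $b_{\rm all}$ exactly at fixed $\varepsilon$. Outcome missingness informed by the biomarker, which VZG allow, is a natural next case.

## Supporting Information

The Web Appendices contain (A) the lower bounds, (B) the finite-sample results and upper bounds, and (C) the coverage of the bands.

## Web Appendix A: Proof of Theorem 1

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let the coordinates of $\eta$ be independent with density $h^{-1}\cos^2\{\pi\eta_j/(2h)\}$ on $[-h,h]$. Suppose that the likelihood is positive and smooth in $\eta$, with Fisher information $I_j(\eta)$ for $\eta_j$, and that $\psi$ is smooth. Then every estimator satisfies
$$E\{\widehat\psi-\psi(\eta)\}^2\ge\frac{\{E\,\partial_j\psi(\eta)\}^2}{E\,I_j(\eta)+\pi^2/h^2}.\tag{2}$$
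Our prior perturbs all thresholds of a grid at once, so the same allocation of assays must serve them all.

### A.1 Construction of the prior

The construction depends on integers $J\ge1$ and $0\le j_0\le J$, and on a number $\gamma>0$. Put $q=e^{-L/J}$, $v_j=jL/J$ and $\mathcal J=\{\max(1,j_0),\dots,J\}$. We first let $n\to\infty$, and $o(1)$ refers to this limit. We then take an outer limit:

- For part (a), $L$ and $J$ are fixed, $j_0=0$, and $\gamma\to0$.
- For part (b), $L\to\infty$, with $J=\lceil L^2\rceil$, $j_0=\lceil J/\sqrt L\rceil$ and $\gamma=J^{-3}$.

In both settings, $1-q^j$ is bounded away from zero for $j\in\mathcal J$, and
$$\Big(\frac Jq+\frac1{1-q}\Big)\sqrt\gamma\to0,\qquad\frac{\lambda q^{j_0}}{\gamma^2}\to0.\tag{3}$$
The symbol $\tau$ denotes any quantity, of either sign, for which $\limsup_n|\tau|$ tends to zero in the outer limit. All such bounds are uniform in the indices and the prior parameters.

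Define the *level* $X=\min(\lfloor AJ/L\rfloor,J)$. Given $(W,X,Y)$, let $A$ be a standard exponential variable conditioned on its level. Positions within levels carry no information and can be counted among the design's random numbers. The level of a standard exponential variable has law
$$f(x)=q^x(1-q)\quad(x<J),\qquad f(J)=q^J.$$

Independently for each stratum, draw a vector $\zeta$ uniformly from $\{-1,1\}^J$, and put $\theta_l=q+2\gamma+\gamma\zeta_l$. The level of a non-case is the length of the initial run of successes in independent trials with success probabilities $\theta_1,\dots,\theta_J$. Call its law $f_\zeta$.

Let $\kappa(x)=q^x(1+q)$ for $x<J$, and let $\kappa(J)=q^J$. For $j\in\mathcal J$, write $t=q^j$ and define
$$d_{jl}=\frac{(1-q)q^{1-l}}{t^{-1}-1},\qquad\ell_j(\zeta)=\frac1\gamma\sum_{l=1}^jd_{jl}\zeta_l,\qquad c_j(x)=\varepsilon\,\frac{1-t}{t}\,\kappa(x),$$
$$\phi_j(x,\zeta)=1(x\ge j)\{1-c_j(x)\ell_j(\zeta)\}.$$
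Summing geometric series gives
$$\sum_{l=1}^jd_{jl}=q,\qquad\sum_{l=1}^j\frac{d_{jl}^2\,q^{l-2}}{1-q}=\frac t{1-t},\qquad\sum_{x\ge j}f(x)\kappa(x)=t^2.\tag{4}$$
In particular, $|\phi_j|\le H:=1+2\varepsilon/\gamma$.

Draw $\eta=(\eta_j)_{j\in\mathcal J}$ as in (2), with $h=(np)^{-1/4}$. In a stratum with signs $\zeta$, set
$$P(Y=1,X=x\mid W)=\nu(x)\{1+\eta\cdot\phi(x,\zeta)\},\qquad\nu(x)=p(1-\sqrt\gamma)^{x+1}f(x)1(x\ge j_0).$$

These distributions eventually belong to $\mathcal M_n$. Indeed, (3) gives $f_\zeta/f=1+\tau\sqrt\gamma$, so the odds of disease at a level $x\ge j_0$ are
$$p(1-\sqrt\gamma)^{x+1}(1+\tau\sqrt\gamma).$$
Hence $Q\le p$, and $Q$ is nonincreasing when $j_0=0$. For $j\ge1$ and large $n$, we have $g_{v_j}\ge(1-p)(q+\gamma)^j\ge q^j$. Between grid points, $g_v$ and $e^{-v}$ are the same convex combination of their endpoint values, so $g_v\ge e^{-v}$ on $[0,L]$.

By B2 and Chernoff's bound, $\max_wM_w\le2n/S$ with probability tending to one. We condition on this event, which is independent of the prior parameters. Doing so increases risks and costs by at most a factor $1+o(1)$.

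### A.2 Derivative of the estimand

Fix $j\in\mathcal J$, and let $\psi_j(\eta)$ be the average of $Q_{v_j}$ over $\zeta$. Given $\eta$, the estimand is a mean of $S$ iid variables in $[0,p]$. Since $t\le q^{j_0}$,
$$E\{\Psi_{v_j}-\psi_j(\eta)\}^2\le p^2/S=\tau\,p/(nt).\tag{5}$$

Write $F_0=\prod_{l\le j}\theta_l$ and $F_1=P(Y=1,X\ge j\mid W)$. Then $Q_{v_j}=F_1/\{F_1+P(Y=0\mid W)F_0\}$, so
$$\partial_jQ_{v_j}=F_0^{-1}\sum_x\nu(x)\phi_j(x,\zeta)+o(p).$$
Direct calculation gives $E(-\zeta_l/\theta_l)=\gamma(q+2\gamma)^{-1}E(1/\theta_l)$. By independence of the signs, together with (3) and (4), both $E(1/F_0)$ and $E(-\ell_j/F_0)$ are of the form $(1+\tau)/t$. Also $\nu(x)=(1+\tau)pf(x)$ for $x\ge j_0$. The last identity in (4) now yields
$$\partial_j\psi_j(\eta)=(1+\tau)\,p\{1+\varepsilon(1-t)\}.\tag{6}$$

### A.3 Information available to a sequential design

Fix $\eta$ and $W_1,\dots,W_n$. Let $\mathcal T$ be everything the design has observed when it stops, including its random numbers. In stratum $w$, let $K_w$ count the cases, $K_w'$ the cases of level at least $j$, and $N_w$ the non-cases assayed.

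The likelihood ratio of this stratum's signs, outcomes and levels, relative to $\eta=0$, is
$$\rho_w=\prod_{\text{cases }i\text{ in }w}\{1+\eta\cdot\phi(X_i,\zeta)\}\ \left\{1-\frac{\sum_x\nu(x)\,\eta\cdot\phi(x,\zeta)}{1-\sum_x\nu(x)}\right\}^{M_w-K_w}.$$
The likelihood ratio of $\mathcal T$ is $E_{\eta=0}[\prod_w\rho_w\mid\mathcal T]$. This is a positive polynomial in $\eta$, so (2) applies. With $U_w=\partial_j\log\rho_w$, the score is $\sum_wE[U_w\mid\mathcal T]$.

The terms of this sum are uncorrelated. To see this, note that the design's choices depend only on past observations, so the strata remain conditionally independent given any history. The conditional means of the $U_w$ after successive assays are therefore martingales, of which at most one changes at each step. Their initial values are independent and centered. Hence
$$I_j(\eta)=\sum_wE\{E[U_w\mid\mathcal T]^2\}.\tag{7}$$

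*Reduction to strata with one case.* Let $\Omega_{wx}$ be the event that stratum $w$ has exactly one case and that its level is $x$. Put $U_w^0=\sum_x1(\Omega_{wx})\phi_j(x,\zeta)$ and $\lambda_n=np/S$. Since $|\sum_x\nu(x)\phi_j(x,\zeta)|\le Hpt$, for large $n$ we have
$$|U_w-U_w^0|\le2HK_w'1(K_w\ge2)+o(1)K_w'1(K_w=1)+3H\lambda_nt.$$
Moreover,
$$E[(K_w')^2;K_w\ge2]\le2E[K_w'(K_w-1)]\le9\lambda_n^2\,t\,q^{j_0}.$$
Summing over strata and using (3),
$$\sum_wE(U_w-U_w^0)^2\le\{O(H^2\lambda_nq^{j_0})+o(1)\}\,npt=\tau\,npt.\tag{8}$$

*Information from a stratum with one case.* Let $P^w$ be the law under which stratum $w$ is generated with $\eta=0$, while the other strata and the design are unchanged. Lee and Valiant (2021) use a related one-source-at-a-time comparison. The density of the actual law with respect to $P^w$ is $\rho_w$, which is uniformly $1+o(1)$ on $\Omega_{wx}$. On that event, therefore,
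$$E[U_w^0\mid\mathcal T]=1(x\ge j)\{1-c_j(x)\hat\ell+o(1)\},\qquad\hat\ell=E^w[\ell_j(\zeta)\mid\mathcal T].$$

Under $P^w$, the signs of stratum $w$ are independent of all outcomes, of the cases' levels, and of the other strata. Let each assay in stratum $w$ reveal its trials one by one, up to the first failure. The signs remain conditionally independent, and trial $l$ changes only the conditional mean of $\zeta_l$. If $\hat\theta_l$ is the current conditional mean of $\theta_l$, this martingale increment has conditional variance
$$\frac{\gamma^2\operatorname{Var}(\zeta_l\mid\text{history})^2}{\hat\theta_l(1-\hat\theta_l)}\le\frac{\gamma^2}{(q+\gamma)(1-q-3\gamma)}.$$
An assay reaches trial $l$ with conditional probability at most $(q+3\gamma)^{l-1}$. The event $\Omega_{wx}$ is known before any non-case is assayed. Summing the increments and using (3) and (4), we get
$$E^w[\hat\ell;\Omega_{wx}]=0,\qquad E^w[\hat\ell^{\,2};\Omega_{wx}]\le(1+\tau)\frac t{1-t}\,E^w[N_w;\Omega_{wx}].$$
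We also have $\sum_w\sum_{x\ge j}P^w(\Omega_{wx})\le npt$. Returning to the actual law,
$$\sum_wE\{E[U_w^0\mid\mathcal T]^2\}\le(1+\tau)\Big\{npt+\frac t{1-t}\sum_{x\ge j}c_j(x)^2\sum_wE[N_w;\Omega_{wx}]\Big\}.\tag{9}$$

Now average over $\eta$ and the $W_i$ as well, and define
$$b_x=\frac1{np}\sum_wE[N_w;\Omega_{wx}],\qquad\beta_j=t^{-2}\sum_{x\ge j}\kappa(x)^2b_x.$$
The numbers $b_x$ do not depend on $j$. Combining (7)–(9) by Minkowski's and Jensen's inequalities gives
$$E\,I_j(\eta)\le(1+\tau)\,npt\,\{1+\varepsilon^2(1-t)\beta_j\}.\tag{10}$$

### A.4 Completion of the proof

Suppose a procedure has budget $b<\infty$ and satisfies (1) at $v_j$. Then $\sum_xb_x\le b+o(1)$. Since $h^{-2}=o(np)$, equations (1), (2), (5), (6) and (10) imply
$$1+\varepsilon(1-t)\ge(1+\tau)\frac{\{1+\varepsilon(1-t)\}^2}{1+\varepsilon^2(1-t)\beta_j}.$$
Thus $\beta_j\ge(1+\tau)/\varepsilon$. By (4), this says that
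$$\sum_{x\ge j}\kappa(x)^2b_x\ge\frac{1+\tau}\varepsilon\sum_{x\ge j}f(x)\kappa(x).\tag{11}$$

*One threshold.* For $j=J$, inequality (11) reads $b_J\ge(1+\tau)/\varepsilon$. This proves both bounds on $b_{\rm one}$.

*Prespecified designs.* Here $N_w$ is determined by $(W_i,Y_i)_{i\le n}$ and the random numbers. Given these and the prior parameters, a case has level $J$ with probability $(1+\tau)q^{J-j_0}$. Hence $b_J\le(1+\tau)q^{J-j_0}\sum_xb_x$, and so
$$b\ge(1+\tau)\,q^{j_0}/(\varepsilon\delta).$$
In part (a), $q^{j_0}=1$. In part (b), $q^{j_0}\sim e^{-\sqrt L}$ as $L\to\infty$. Both bounds on $b_{\rm pre}$ follow.

*All thresholds.* Now (11) holds for every $j\in\mathcal J$. The function $\kappa^{-2}$ is positive and increasing, so on $\mathcal J$ it is a nonnegative combination of the indicators $1(x\ge j)$. The same combination of the inequalities (11) gives
$$\sum_{x\in\mathcal J}b_x\ge\frac{1+\tau}\varepsilon\sum_{x\in\mathcal J}\frac{f(x)}{\kappa(x)}=\frac{1+\tau}\varepsilon\Big\{1+(|\mathcal J|-1)\tanh\frac L{2J}\Big\}.$$
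In part (a), let $\gamma\to0$ and then $J\to\infty$ to obtain $b\ge(1+L/2)/\varepsilon$. In part (b), the expression in braces is asymptotic to $L/2$. ∎

## Web Appendix B: Finite-sample results and upper bounds

For the analysis, give every participant a list, so that $T_i$ and $R_{i,v}$ are defined for all $i$. These variables do not involve the outcomes.

### B.1 Proof of Lemma 1

Call an entry *high* if its biomarker is at least $v$. The positions of the $m-1$ high entries other than $i$ form a uniform subset of $\{1,\dots,M-1\}$. This subset is independent of the order in which those entries appear.

Every entry counted toward the quota is high, and so is the last entry. The search therefore stops at a high entry, whose rank $R=R_{i,v}$ among the high entries depends only on their order. Thus
$$T_i=G_1+\dots+G_R,$$
where $G_1$ is the position of the first high entry and $G_2,\dots,G_m$ are the subsequent gaps.

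The vector $(G_1,\dots,G_m)$ is independent of $R$ and uniform over the compositions of $M$ into $m$ positive parts. Its coordinates are exchangeable, with mean $M/m$ and variance $M(M-m)(m-1)/\{m^2(m+1)\}$. Since their sum is fixed, an average of $R$ of them has variance $\operatorname{Var}(G_1)(m-R)/\{R(m-1)\}$ when $m>1$. When $m=1$, the variance is zero. ∎

### B.2 Proof of Theorem 2

Part (i) follows from Lemma 1. The lists are independent given the cohort, so the lemma also gives
$$n^2E(\widehat\Psi_v-\widetilde\Psi_v)^2=E\sum_{i:\,A_i\ge v}Y_i\,\frac{M(M-m)}{m(m+1)}\Big(\frac1{R_{i,v}}-\frac1m\Big),\tag{12}$$
where $M$ and $m$ refer to the stratum of $i$.

Condition on all $W_l$ and all indicators $1(A_l\ge v)$, and fix $i$ with $W_i=w$ and $A_i\ge v$. We claim that
$$E\Big[Y_i\Big(\frac1{R_{i,v}}-\frac1m\Big)\Big]\le\min\{Q_v(w)/r,\ p\,\varepsilon_r\}.\tag{13}$$
The first bound holds because $R_{i,v}\ge\min(r,m)$.

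For the second, A2 allows us to replace $Y_i$ by $p$. Among the high members of the stratum, the variables $g_{A_l}(w)/g_v(w)$ are iid uniform on $[0,1]$. Let $u$ be the value for $i$, and put $s=g_{\bar v}(w)/g_v(w)$. Write $\mathrm{NB}(r,u)$ for the number of Bernoulli$(u)$ trials needed for $r$ successes. Then $R_{i,v}$ is distributed as $\min(R^*,m)$, where $R^*$ is $\mathrm{NB}(r,u)$ if $u>s$ and $\mathrm{NB}(2r,s)$ otherwise. With $\mu_r(u)=E\{1/\mathrm{NB}(r,u)\}$, it follows that
$$E\Big(\frac1{R_{i,v}}-\frac1m\Big)\le E\frac1{R^*}=s\,\mu_{2r}(s)+\int_s^1\mu_r(u)\,du.$$

The inequality $1/(x+y)\le(1/x+1/y)/4$ gives $\mu_{2r}(s)\le\mu_r(s)/2$. For $u\le s$, an $\mathrm{NB}(r,u)$ variable is a sum of $\mathrm{NB}(r,s)$ independent geometric variables of mean $s/u$. Jensen's inequality then gives $\mu_r(u)\ge(u/s)\mu_r(s)$. Together these show that $s\,\mu_{2r}(s)\le\int_0^s\mu_r$. Therefore
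$$E\frac1{R^*}\le\int_0^1\mu_r(u)\,du=\sum_{k\ge r}\frac1k\cdot\frac r{k(k+1)}=\varepsilon_r,$$
where we used the beta integral $\int_0^1P\{\mathrm{NB}(r,u)=k\}\,du=r/\{k(k+1)\}$. This proves (13).

Each stratum contributes $m$ terms to (12). If $m$ is $\mathrm{Bin}(M,g)$, shifting the summation index shows that $E\{(M-m)/(m+1)\}\le(1-g)/g$. Summing over strata proves (ii).

For (iii), given $O_i$, the mean of $T_i$ is at most $c(A_i,W_i)$. Here $c(a,w)=r/g_a(w)$ for $a<\bar v$, and $c(a,w)=2r/g_{\bar v}(w)$ otherwise. Since $g_A(W)$ is uniform given $W$,
$$E[c(A,W)\mid W]=r\log\{1/g_{\bar v}(W)\}+2r.$$
The first claim follows from $EN\le nE[Q(A,W)c(A,W)]$. The function $c$ is nondecreasing in $a$. If $Q$ is nonincreasing, the two have nonpositive covariance given $W$, which gives the second claim. ∎

### B.3 Proof of Theorem 3

*The full-cohort estimator.* Given all $W_i$ and $1(A_i\ge v)$, the variance of $\widetilde\Psi_v$ is at most $pn^{-2}\sum_{w:M_{w,v}>0}M_w^2/M_{w,v}$. For $m\ge1$,
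$$\frac1m\le\frac1{m+1}+\frac3{(m+1)(m+2)}.$$
If $m$ is $\mathrm{Bin}(M,g)$, the right side has mean at most $1/(Mg)+3/(Mg)^2$. The expected conditional variance is thus at most $(p/n)\{e^v+3S/(n\delta^2)\}$.

The conditional mean is $n^{-1}\sum_iQ_v(W_i)1(M_{W_i,v}>0)$. Its mean squared distance from $\Psi_v$ is at most $2p^2/n+2p^2(1-\delta/S)^{n-1}=o(p/n)$. Hence, uniformly over $\mathcal M_n$,
$$(n/p)\,E(\widetilde\Psi_v-\Psi_v)^2\le e^v+o(1).$$
For an estimator that is design-unbiased for $\widetilde\Psi_v$, the design variance adds to this error.

*All thresholds.* By Theorem 2, the exceedance design has excess at most $\varepsilon_r$ and budget at most $2r(1+L/2)$. Take $r=\lceil(1+1/\varepsilon)/2\rceil$. Then $\varepsilon_r\le\varepsilon$ and $2r\le1/\varepsilon+3$.

*One threshold.* Search only for cases with $A_i\ge\bar v$, using the quota $k=\lceil1/\varepsilon\rceil$. Lemma 1 and the first bound in (13) apply with $k$ in place of $r$, giving excess at most $1/k$. The expected cost is at most $npE[g_{\bar v}\cdot k/g_{\bar v}]=npk$.

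*Prespecified designs.* Fix a large integer $k$, and put $a=1-\delta/2$. For each case, independently draw $\Gamma\ge0$ with $P(\Gamma\ge l)=a^l$, and read up to $k+\Gamma$ entries of its list. The budget is at most $k+2/\delta$.

Consider a case with $A_i\ge v=\bar v$. If $M\le k$, the exact weight $M/m$ is known, and we use it. Otherwise, let $B$ count the high entries among the first $k$, and use the weight
$$\omega=\frac{k+1}{B+1}+\sum_{l\ge1}a^{-l}\,1(\Gamma\ge l,\ G_1>k+l).$$
Given the cohort, the first term equals $E\{\min(G_1,k+1)\mid B\}$, by the gap argument of B.1. The second has mean $E(G_1-k-1)_+$. Thus $\omega$ has mean $EG_1=M/m$, and the estimator is design-unbiased.

Write $g=g_v(w)$. We bound the design variance of $\omega$ by its second moment about $1/g$, and then average over the other members of the stratum. Under this averaging $B$ is $\mathrm{Bin}(k,g)$, and
$$\frac{k+1}{B+1}-\frac1g=\frac{kg-B-(1-g)}{g(B+1)}.$$
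The numerator has second moment $kg(1-g)+(1-g)^2$. By the eighth central moment of $B$, the event $B<kg-k^{0.9}$ has probability $O\{(1-g)k^{-3.2}\}$. On that event the left side is $O(k)$.

The series in $\omega$ has $L^2$ norm at most $\sum_l\{a^{-l}(1-g)^{k+l}\}^{1/2}=O\{(1-g)^{k/2}\}$. Consequently, as $k\to\infty$ and uniformly in $g\in[\delta,1]$,
$$E(\omega-1/g)^2\le\{1+o(1)\}\frac{1-g}{kg^3}.$$
A member of the stratum is a case above $v$ with probability at most $pg$. The excess is therefore at most $\{1+o(1)\}/(k\delta)$, which gives $\limsup_{\varepsilon\to0}\varepsilon b_{\rm pre}\le1/\delta$.

The three limits now follow from Theorem 1(a). ∎

## Web Appendix C: Proof of Theorem 4

By Chernoff's and Chebyshev's inequalities, with probability tending to one,
$$\frac n{2S}\le M_w\le\frac{2n}S\ \text{ for all }w,\qquad\max_{v\in V}\Big|\frac1n\sum_iQ_v(W_i)-\Psi_v\Big|\le\frac{p^{3/4}}{\sqrt n}.$$
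Condition on any sequence of covariate values with these properties. The vectors $\xi_w=(\sum_{i:W_i=w}Z_{i,v})_{v\in V}$ are then independent.

*Moments.* We have $Z_{i,v}\le Y_iT_i$, and $T_i$ is stochastically dominated by $\mathrm{NB}(2r,\delta)$. Given the biomarkers and lists, any $l$ distinct participants are all cases with probability at most $p^l$. Hölder's inequality and B3 give
$$E\Big(\sum_{i:W_i=w}Y_iT_i\Big)^4=O\Big\{\sum_{l=1}^4(M_wp)^l\Big\}=O(M_wp).$$
This verifies Lyapunov's condition for $(np)^{-1/2}\sum_w(\xi_w-E\xi_w)$. It also shows that each entry of $(n/p)\widehat\Sigma$ has bounded mean and variance $O\{1/(np)\}$.

*Mean.* By Lemma 1, for $i$ in stratum $w$,
$$EZ_{i,v}=Q_v(w)\big[1-\{1-g_v(w)\}^{M_w}\big].$$
Together with B2, this gives $E\widehat\Psi_v-\Psi_v=o(\sqrt{p/n})$.

*Covariance.* For distinct $i,i'$ in stratum $w$, Lemma 1 gives
$$E[Z_{i,u}Z_{i',v}]=E\Big[\frac{Y_iY_{i'}M_w^2}{M_{w,u}M_{w,v}};\ A_i\ge u,\ A_{i'}\ge v\Big]=Q_u(w)Q_v(w)+o(p^2).$$
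For the last equality, condition on $O_i$ and $O_{i'}$. Then $M_{w,u}$ is $1$ or $2$ plus a $\mathrm{Bin}(M_w-2,g_u(w))$ variable. So $M_w/M_{w,u}-1/g_u(w)$ tends to zero in probability and has bounded fourth moment. It therefore tends to zero in $L^2$, uniformly in $w$, and the same holds for $v$. It follows that
$$\operatorname{Cov}(\xi_{w,u},\xi_{w,v})=\sum_{i:W_i=w}E[Z_{i,u}Z_{i,v}]+o(M_w^2p^2).$$
By B3, the error terms sum to $o(np)$. Hence $(n/p)\{\widehat\Sigma-\operatorname{Cov}(\widehat\Psi)\}\to0$ in probability. Since $Z_{i,v}^2\ge Z_{i,v}$, the normalized variances are bounded away from zero.

*Coverage.* Every subsequence has a further subsequence along which $(n/p)\operatorname{Cov}(\widehat\Psi)$ converges. Along it, $\sqrt{n/p}\,(\widehat\Psi_v-\Psi_v)_{v\in V}$ has a centered Gaussian limit whose covariance is consistently estimated. The largest absolute standardized coordinate of this limit has a continuous distribution function that is strictly increasing on $(0,\infty)$. Thus $\hat z$ converges to its $1-\alpha$ quantile, and the coverage tends to $1-\alpha$. ∎
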